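# Label Efficient Prediction with Anytime Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the forecaster may see at most $\mu(n)$ of the first $n$ outcomes, for every $n$. Cesa-Bianchi, Lugosi and Stoltz (2005) proved that Hannan consistency is achievable if $\mu(n)/(\log n\log\log n)\to\infty$, leaving the minimal budget undetermined. We prove that their condition is also necessary in every game without a dominant action. Above this threshold, we determine the optimal almost-sure regret for regular budgets. If labels become available at pace $q_t$ and $\psi_n^2=\frac12\log\log n\sum_{t\le n}1/q_t$, then no forecaster can guarantee regret $(1-\varepsilon)\psi_n$ for all large $n$. Our algorithm, PLUS (Priced Ledger with Under-Spending), guarantees $(1+o(1))\psi_n$ for two actions, and $1.111\,\psi_n$ eventually for any fixed number of actions. It applies ledger control, resembling that used for bandits with anytime knapsacks, to the variance of the forecaster's own estimates.

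## 1 Introduction

A forecaster is *Hannan consistent* if its regret against the best fixed action is almost surely sublinear, however the outcomes are generated (Hannan, 1957). In *label efficient prediction* (Helmbold and Panizza, 1997), an outcome is revealed only on request, and requests are rationed.

Cesa-Bianchi, Lugosi and Stoltz (2005), henceforth CLS, express the ration as an anytime constraint: at most $\mu(n)$ queries in the first $n$ rounds, for all $n$. This paper answers two questions about their model. Which budgets allow Hannan consistency? When it is possible, how slowly can the regret grow?

### 1.1 Limitations of the State-of-the-Art

CLS show that $\mu(n)/(\log n\log\log n)\to\infty$ is sufficient. Their lower bound, of order $n/\sqrt m$, concerns expected regret at a known horizon $n$ with $m$ labels. For consistency it gives only the necessary condition $\mu(n)\to\infty$. We know of no later work that closes this gap.

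A fixed-horizon bound cannot close it. An anytime forecaster can save labels and spend them when its observations look ambiguous. A lower bound must therefore account for its spending across infinitely many time scales.

### 1.2 On the Importance of Anytime Label Budgets

A deployed predictor is often audited with labels bought from a recurring allowance. Unused allowance carries over, future allowance cannot be borrowed, and there is no final round. The operator experiences a single run, so the relevant guarantee holds along that run. Our results show that a known-horizon calculation can understate the resulting regret by a factor of order $\sqrt{\log n\log\log n}$.

### 1.3 Contributions

1. **PLUS Algorithm.** PLUS respects the budget on every sample path, needs no horizon, and uses $O(N)$ operations per round for $N$ actions.

2. **Theoretical Analysis.** Theorem 4.8 characterizes the budgets that allow Hannan consistency, with no regularity assumption. Theorems 4.6 and 4.9 give a law of the iterated logarithm for the optimal regret. Its constant is exact for two actions and is determined within a factor $1.111$ for all $N$.

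3. **Technical Novelty.** We under-spend the budget, following the SUAK algorithm of Elumar, Tekin and Yağan (2025). SUAK holds back a reserve and mixes two arms with a probability that is a clipped linear function of a running balance. Its analysis converts that balance into reward at a dual price. PLUS has a similar mixing rule for a different resource, the estimation variance created by favouring one action. The price of this resource falls over time, and Lemma 4.5 shows that the resulting revaluations do not increase the leading constant. Our sharp lower bound also uses prices, to merge all the prefix constraints into one.

Section 2 defines the problem and reviews related work. Section 3 presents the algorithms, Section 4 gives the guarantees, and Section 5 concludes. The Appendix proves the lemmas and the lower bounds.

## 2 Problem Statement

A game consists of $N\ge2$ actions, an outcome set $\mathcal Y$, and a known loss $\ell:[N]\times\mathcal Y\to[0,1]$. It is *nontrivial* if no action minimizes $\ell(\cdot,y)$ for every $y$.

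In round $t$, the environment chooses $y_t$, possibly using all earlier actions and queries. Without seeing $y_t$, the forecaster chooses an action $I_t$ and a query indicator $Z_t\in\{0,1\}$. It may randomize. It observes $y_t$ if $Z_t=1$ and nothing otherwise.

Given a nondecreasing budget $\mu\ge0$, the forecaster is *feasible* if, on every sample path,
$$Q_n:=\sum_{t\le n}Z_t\le\mu(n)\qquad\text{for all }n.$$
Its regret is
$$R_n:=\sum_{t\le n}\ell(I_t,y_t)-\min_{i}\sum_{t\le n}\ell(i,y_t).$$
It is Hannan consistent if $\limsup_n R_n/n\le0$ almost surely against every environment. Logarithms are natural, and $a_n\sim b_n$ means $a_n/b_n\to1$.

**Regular budgets.** For the sharp rates, we describe the budget by a *pace* $q_t\in(0,1]$ and use the following notation.

| Symbol | Definition | Meaning |
|---|---|---|
| $M_n$ | $\sum_{t\le n}q_t$ | nominal number of labels |
| $W_n$ | $\sum_{t\le n}1/q_t$ | variance scale of importance weighting |
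| $m_n$ | $q_n^2W_n$ | effective sample size |
| $\psi_n$ | $\sqrt{\tfrac12W_n\log\log n}$ | regret scale |

**Assumption 1.** We have $\mu(n)\sim M_n$ for a nonincreasing pace $q_t\to0$. Moreover, $m_n/\log\log n\to\infty$, and $m_n$ is asymptotic to a nondecreasing sequence.

This covers $\mu(n)\sim n^\beta$ for $0<\beta<1$ and $\mu(n)\sim(\log n)^b$ for $b>1$. Since $n\le W_n\le n/q_n$, we have $m_n\le nq_n\le M_n$. Hence $M_n\to\infty$, and $W_n\le n^2$ eventually. Also $1/(q_nW_n)=q_n/m_n\to0$. Thus
$$n=o(W_n),\qquad W_{n+1}\sim W_n,\qquad\log\log W_n\sim\log\log n.\tag{1}$$

### 2.1 Related Works

**Label efficient prediction.** We use two results of CLS, also presented by Cesa-Bianchi and Lugosi (2006, Chapter 6).

- **(CLS1)** Given a horizon $n$, a budget $m\le n$ and $\delta\in(0,1)$, there is a forecaster that, with probability at least $1-\delta$, makes at most $m$ queries and has $\max_{t\le n}R_t=O\big(n\sqrt{\log(N/\delta)/m}\big)$.
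- **(CLS2)** If $\mu(n)/(\log n\log\log n)\to\infty$, a feasible Hannan consistent forecaster exists.

Their forecaster already uses importance weighting and queries slightly below the permitted rate. For the two examples above, restarting it on dyadic epochs gives almost-sure regret $O(\psi_n)$. What is new here is the matching lower bound and the leading constant.

Audibert and Bubeck (2010) study fixed-horizon minimax rates. Mitra and Gopalan (2019) and Castro, Hellström and van Erven (2023) adapt to easy data. None of these works gives a necessary budget for Hannan consistency.

**Anytime constraints.** Elumar et al. (2025) consider stochastic bandits whose realized cost is constrained at every prefix. Efroni et al. (2021) consider stochastic learning with a time-varying query budget. Our outcomes are adversarial. With full information, Harvey et al. (2020) find the exact anytime constant for the expected regret with two experts.

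**Related techniques.** Variance corrections to exponential weights appear in Cesa-Bianchi, Mansour and Stoltz (2007) and Gaillard, Stoltz and van Erven (2014). Kapralov and Panigrahy (2011) predict from a discounted running sum, which resembles our ledger. Iterated-logarithm lower bounds for sequential tests go back to Farrell (1964).

| Question | From CLS | This paper |
|---|---|---|
| Necessary budget for consistency | $\mu(n)\to\infty$ | $\mu(n)/(\log n\log\log n)\to\infty$ |
| Regret lower bound | $\Omega(n/\sqrt{\mu(n)})$ in expectation | $(1-\varepsilon)\psi_n$ infinitely often |
| Almost-sure upper bound | $O(\psi_n)$ by restarting | $(1+o(1))\psi_n$ for $N=2$; $1.111\,\psi_n$ for all $N$ |

## 3 Algorithms for Anytime Label Budgets

### 3.1 The Naive Approach

The standard forecaster queries with probability about $q_t$ and runs exponential weights on importance-weighted losses. Its *estimated* regret is $O(\sqrt{W_n})$, which is $o(\psi_n)$. The leading term of its regret bound is therefore estimation error.

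Consider two actions played with probabilities $(1\pm x_t)/2$. Against the comparator $\sigma\in\{\pm1\}$, the variance of this error is governed by $\sum_t(\sigma-x_t)^2/q_t$. This sum equals $W_n$ under uniform play, but reaches $4W_n$ if weak evidence commits the forecaster to the wrong side. The standard analysis accordingly gives the bound $2\psi_n$. To do better, commitment must be limited by the evidence collected so far, at every prefix.

### 3.2 The PLUS Algorithm

PLUS leaves a fraction $\omega_t$ of the pace unspent. Define
$$\omega_t:=\min\Big\{\tfrac12,\ M_t^{-1/3}+\sup_{k\ge t}\Big|1-\frac{\mu(k)}{M_k}\Big|\Big\},\qquad p_t:=(1-\omega_t)q_t,$$
and let $v_t:=1/p_t$ and $V_n:=\sum_{t\le n}v_t$. The price of variance at time $t$ is
$$\lambda_t:=\frac1{s(V_t)},\qquad\text{where}\quad s(\tau):=\sqrt{\frac{\tau+16}{2\log\log(\tau+16)}}.$$

Call round $t$ *open* if $Q_{t-1}+1\le\mu(t)$. With $w_t$ denoting the distribution of $I_t$, define the gains
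$$u_{t,i}:=(1-2\ell(i,y_t))\mathbf 1\{t\text{ is open}\},\qquad\bar u_t:=\langle w_t,u_t\rangle.$$
For $N=2$, put $d_t:=(u_{t,1}-u_{t,2})/2\in[-1,1]$. Let $c:=1/(2\sqrt{\log2})$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$.

> **Algorithm 1: PLUS.** Start with $z_0=0$ and $X_0=0$. In each round $t$:
>
> 1. **Mix.** If $N=2$, set $x_t=\operatorname{clip}(z_{t-1}/\sqrt{V_t})$ and $w_t=\big(\frac{1+x_t}2,\frac{1-x_t}2\big)$. If $N\ge3$, set $w_{t,i}\propto\exp(z_{t-1,i}/\sqrt{V_t})$. Draw $I_t\sim w_t$.
> 2. **Query or skip.** Draw an independent $B_t\sim\mathrm{Bernoulli}(p_t)$. Query if $B_t=1$ and the round is open.
> 3. **Update the ledger.** If $N=2$, set
> $$X_t=X_{t-1}+x_tv_t,\qquad z_t=\sum_{r\le t}B_rv_rd_r-\lambda_tX_t.$$
> If $N\ge3$, set
> $$z_{t,i}=z_{t-1,i}+B_tv_t(1-c\lambda_tv_t\bar u_t)\,u_{t,i}.$$

Step 3 needs $y_t$ only when a query is made, since otherwise $B_tu_t=0$.

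For two actions, the ledger $z_t$ is the estimated lead of action 1 minus the priced commitment $\lambda_tX_t$ already made to it. Favouring an action drains the ledger, so continued commitment requires fresh evidence. The whole commitment is revalued at the current price in each round. For $N\ge3$, each charge stays at the price at which it was incurred.

## 4 Analysis of PLUS

### 4.1 Almost-Sure Regret Bound

Assumption 1 is in force throughout this subsection. A sequence is *predictable* if its $t$-th term is determined by the earlier rounds and $y_t$, before $B_t$ and $I_t$ are drawn. Asymptotic statements hold almost surely.

Let $\bar v_n:=\max_{t\le n}v_t\le2/q_n$. Since $\omega_t\to0$, (1) and the growth condition on $m_n$ give
$$V_n\sim W_n,\qquad\lambda_nV_n\sim2\psi_n,\qquad\frac{V_n}{\bar v_n^2\log\log n}\to\infty,\qquad\lambda_n\bar v_n\to0.\tag{2}$$

**Lemma 4.1 (Reserve).** PLUS is feasible. Almost surely, all but finitely many rounds are open.

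**Lemma 4.2 (Pricing prefix bounds).** Let $a_t\in\mathbb R$ and $b_t>0$. Let $f_t>0$ be nonincreasing with $\sum_tf_tb_t=\infty$. Then
$$\limsup_n\frac{\sum_{t\le n}f_ta_t}{\sum_{t\le n}f_tb_t}\le\limsup_n\frac{\sum_{t\le n}a_t}{\sum_{t\le n}b_t}.$$

**Lemma 4.3 (Price of estimation error).** Let $\xi_t\in[-2,2]$ be predictable, and fix $\kappa>0$. Then
$$\sum_{t\le n}\xi_t\le\sum_{t\le n}B_tv_t\xi_t+\frac{\kappa\lambda_n}2\sum_{t\le n}\xi_t^2v_t+\frac{\lambda_nV_n}{2\kappa}+o(\psi_n),\tag{3}$$
$$\sum_{t\le n}\xi_tv_t(B_tv_t-1)=o(V_n).\tag{4}$$

The next lemma collects two standard regularized-leader bounds.

**Lemma 4.4 (Ledger tracking).** Let $b_t>0$ be nondecreasing, and let $z_t=\sum_{r\le t}g_r$.

(a) If $g_t\in\mathbb R$ and $x_t=\operatorname{clip}(z_{t-1}/b_t)$, then
$$|z_n|-\sum_{t\le n}x_tg_t\le\frac{b_n}2+\sum_{t\le n}\frac{g_t^2}{2b_t}.$$

(b) If $g_t\in\mathbb R^N$ and $w_{t,i}\propto e^{z_{t-1,i}/b_t}$, then
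$$\max_iz_{n,i}-\sum_{t\le n}\langle w_t,g_t\rangle\le b_n\log N+\sum_{t\le n}\frac{\|g_t\|_\infty^2}{2b_t}.$$

The last lemma allows a single ledger to serve all horizons.

**Lemma 4.5 (Revaluation).** The function $s$ is increasing and concave. For any $x_t\in[-1,1]$, let $Y_t:=\lambda_t\sum_{r\le t}x_rv_r$. Then $|Y_t-Y_{t-1}|\le2\lambda_{t-1}v_t$, and for every $n$,
$$\sum_{t\le n}x_t(Y_t-Y_{t-1})\ge\frac{\lambda_n}2\sum_{t\le n}x_t^2v_t.$$

These lemmas are proved in Appendices A.1–A.5.

**Theorem 4.6 (Regret of PLUS).** Under Assumption 1, in every game and against every environment, PLUS is feasible and almost surely satisfies
$$\limsup_{n\to\infty}\frac{R_n}{\psi_n}\le\begin{cases}1,&N=2,\\[2pt]\frac43\sqrt{\log2}<1.111,&N\ge3.\end{cases}$$

*Proof.* Unmarked sums run over $t\le n$. Let $D_{t,i}:=u_{t,i}-\bar u_t\in[-2,2]$.

Replacing the forecaster's loss by its mean under $w_t$ changes $R_n$ by a martingale with bounded increments. By the maximal Azuma inequality at dyadic times, such a martingale is $O(\sqrt{n\log\log n})$, which is $o(\psi_n)$ by (1). Lemma 4.1 therefore gives
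$$2R_n=\max_i\sum D_{t,i}+o(\psi_n).\tag{5}$$

Taking $\xi_t=1$ in (4) shows that $\sum B_tv_t^2\sim V_n$. We will also use the following consequence of Lemma 4.2 and $\sum v_t/\sqrt{V_t}\le2\sqrt{V_n}$:
$$\sum\|g_t\|_\infty^2=O(V_n)\quad\Longrightarrow\quad\sum\frac{\|g_t\|_\infty^2}{\sqrt{V_t}}=O(\sqrt{V_n})=o(\psi_n).\tag{6}$$

*Two actions.* The two values of $D_{t,i}$ are $(\sigma-x_t)d_t$ for $\sigma=\pm1$. Their squares are at most $1-2\sigma x_t+x_t^2$. Applying (3) with $\kappa=1$ gives
$$\sum(\sigma-x_t)d_t\le\sum(\sigma-x_t)B_tv_td_t+\lambda_nV_n-\sigma\lambda_nX_n+\frac{\lambda_n}2\sum x_t^2v_t+o(\psi_n).$$
Put $Y_t=\lambda_tX_t$ and $g_t=z_t-z_{t-1}=B_tv_td_t-(Y_t-Y_{t-1})$. The right side equals
$$\lambda_nV_n+\Big[\sigma z_n-\sum x_tg_t\Big]+\Big[\frac{\lambda_n}2\sum x_t^2v_t-\sum x_t(Y_t-Y_{t-1})\Big]+o(\psi_n).\tag{7}$$

The second bracket is nonpositive by Lemma 4.5. That lemma also gives $Y_t-Y_{t-1}\to0$, because $\lambda_{t-1}\sim\lambda_t$ and $\lambda_tv_t\to0$. Hence $\sum g_t^2\le2\sum B_tv_t^2+o(n)=O(V_n)$. By Lemma 4.4(a) and (6), the first bracket is at most $o(\psi_n)$. Since $\lambda_nV_n\sim2\psi_n$, the claim follows from (5).

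*Three or more actions.* Fix $i$ and write $D_t=D_{t,i}$. The ledger increments satisfy $\|g_t\|_\infty\le B_tv_t(1+c\lambda_tv_t)$, so (6) applies. Lemma 4.4(b) yields
$$\sum B_tv_tD_t\le c\sum\lambda_tB_tv_t^2\bar u_tD_t+o(\psi_n).$$
We have
$$\lambda_nV_n\le\sum\lambda_tv_t\le\int_0^{V_n}\frac{d\tau}{s(\tau)}\sim2\lambda_nV_n.$$
Apply (4) with $\xi_t=\bar u_tD_t$, and then Lemma 4.2 with weights $\lambda_t$. This replaces $B_tv_t^2$ by $v_t$ at a cost of $o(\psi_n)$.

Set $\kappa=3c/2$ and $\theta_t=c\lambda_t/\lambda_n\ge c$. Using (3), we obtain
$$\sum D_t\le\lambda_n\sum v_t\Big(\theta_t\bar u_tD_t+\frac\kappa2D_t^2\Big)+\frac{\lambda_nV_n}{2\kappa}+o(\psi_n).$$
Now $\bar u_tD_t=u_{t,i}D_t-D_t^2\le|D_t|-D_t^2$. Maximizing over $|D_t|$ bounds the expression in parentheses by
$$F(\theta_t),\qquad\text{where}\quad F(\theta):=\frac{\theta^2}{4\theta-2\kappa}.$$

Fix $\delta\in(0,1)$. Since $F(\theta)\le\theta$ for $\theta\ge c$, the rounds with $V_t\le\delta V_n$ contribute at most $(2c\sqrt\delta+o(1))\lambda_nV_n$. On the other rounds, $\theta_t=c\sqrt{V_n/V_t}+o(1)$ uniformly. They give a Riemann sum with mesh at most $\bar v_n/V_n\to0$. Letting $n\to\infty$ and then $\delta\to0$,
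$$\limsup_n\frac{\sum D_t}{\lambda_nV_n}\le\int_0^1F\Big(\frac c{\sqrt a}\Big)da+\frac1{2\kappa}=\frac{c^2}\kappa\log\frac{2c}{2c-\kappa}+\frac1{2\kappa}.$$
For our $c$ and $\kappa$, each of the last two terms equals $\frac23\sqrt{\log2}$. Equation (5) completes the proof. ∎

**Remark 1 (Price decomposition).** Expression (7) is the counterpart of the dual-price decomposition of Elumar et al. (2025). Its first term is the cost of estimation under uniform play. The first bracket is the tracking error of the ledger. The second bracket shows that the charges already paid cover the extra variance caused by commitment.

**Corollary 4.7 (Explicit rates).** Theorem 4.6 applies to the following budgets.

- If $\mu(n)\sim n^\beta$ with $0<\beta<1$, then $\displaystyle\psi_n\sim n\sqrt{\frac{\log\log n}{2\beta(2-\beta)\,\mu(n)}}$.
- If $\mu(n)\sim(\log n)^b$ with $b>1$, then $\displaystyle\psi_n\sim\frac n2\sqrt{\frac{\log n\,\log\log n}{b\,\mu(n)}}$.

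*Proof.* Take $q_t=\beta t^{\beta-1}$ in the first case, so that $W_n\sim n^{2-\beta}/(\beta(2-\beta))$. In the second, take $q_t=b(\log t)^{b-1}/t$ for large $t$, so that $W_n\sim n^2/(2b(\log n)^{b-1})$. Assumption 1 holds in both cases. ∎

### 4.2 Lower Bounds

The first result applies to every nondecreasing budget and does not use Assumption 1.

**Theorem 4.8 (Minimal budget for consistency).** Fix a nontrivial game.

(a) A feasible Hannan consistent forecaster exists if and only if
$$\frac{\mu(n)}{\log n\,\log\log n}\to\infty.$$
If this fails, there is $\Delta>0$ such that every feasible forecaster has $\limsup_nR_n/n\ge\Delta$ almost surely on some fixed outcome sequence.

(b) A feasible forecaster with $\max\{R_n,0\}/n\to0$ in probability against every environment exists if and only if $\mu(n)/\log n\to\infty$.

See Appendix A.6 for the proof.

For the sharp bound we use *binary prediction*. Outcomes lie in $\{\pm1\}$, each action predicts a fixed sign, both signs are available, and the loss indicates a mistake. Duplicating actions gives such a game for every $N\ge2$.

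**Theorem 4.9 (Sharp lower bound).** Under Assumption 1, for every $\varepsilon>0$ and every feasible forecaster for binary prediction, there is a fixed outcome sequence on which
$$\limsup_{n\to\infty}R_n/\psi_n\ge1-\varepsilon\qquad\text{almost surely}.$$

See Appendix A.7 for the proof.

**Remark 2 (Scope of the lower bounds).** Both theorems allow the forecaster to choose its query times adaptively and to save labels indefinitely. For two actions, Theorems 4.6 and 4.9 show that the optimal worst-case constant is exactly $1$. For $N\ge3$, they place it between $1$ and $\frac43\sqrt{\log2}$, and we do not determine its exact value.

## 5 Concluding Remarks

Hannan consistency under an anytime label budget requires exactly the growth condition that CLS proved sufficient. The factor $\log\log n$ in that condition separates almost-sure convergence from convergence in probability. For regular budgets above the threshold, the optimal regret has order $\psi_n$, with a leading constant bounded independently of the number of actions. Two questions remain: the exact constant for three or more actions, and the best limiting per-round regret when $\mu(n)$ is a fixed multiple of $\log n\log\log n$.

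## Appendix

We use two classical facts.

- **Freedman's inequality** (Freedman, 1975). Let $S$ be a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. Then $\Pr(\max_n|S_n|\ge x)\le2\exp(-x^2/(2v+2bx/3))$.
- **Lévy's lemma.** Let $(\mathcal G_k)$ be a filtration and let $E_k\in\mathcal G_{k+1}$. If $\sum_k\Pr(E_k\mid\mathcal G_k)=\infty$ almost surely, then almost surely infinitely many $E_k$ occur.

### A.1 Proof of Lemma 4.1

Queries are made only in open rounds and $\mu$ is nondecreasing. Hence $Q_t\le\mu(t)$ by induction.

Since $\sum_tq_t/M_t^{4/3}<\infty$, Kolmogorov's strong law gives $\sum_{t\le n}(B_t-p_t)=o(M_n^{2/3})$. The sequence $\omega_t$ decreases to zero, so for large $n$,
$$\sum_{t\le n}p_t\le(1-\omega_n)M_n\le\mu(n)-M_n^{2/3}.$$
Therefore $Q_{n-1}+1\le\sum_{t\le n}B_t+1\le\mu(n)$ eventually. ∎

### A.2 Proof of Lemma 4.2

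Let $r$ be any real number larger than the right side. The partial sums of $a_t-rb_t$ are bounded above by some $C\ge0$. Summation by parts gives $\sum_{t\le n}f_t(a_t-rb_t)\le Cf_1$. Divide by $\sum_{t\le n}f_tb_t$ and let $n\to\infty$. ∎

### A.3 Proof of Lemma 4.3

The variables $\zeta_t=\xi_t(1-B_tv_t)$ are martingale differences. They satisfy $|\zeta_t|\le2v_t$ and have conditional variance at most $\xi_t^2v_t$.

Fix $\rho>1$. Let $n_k$ be the last $n$ with $V_n\le\rho^k$, and put $\eta_k=\kappa\lambda_{n_k}$. Because $e^x\le1+x+\frac12x^2e^{|x|}$, the process
$$\exp\Big(\eta_k\sum_{t\le n}\zeta_t-\frac{\eta_k^2}2e^{2\eta_k\bar v_{n_k}}\sum_{t\le n}\xi_t^2v_t\Big),\qquad n\le n_k,$$
is a nonnegative supermartingale. By Ville's inequality, it exceeds $k^\rho$ with probability at most $k^{-\rho}$. By Borel–Cantelli and (2), for all large $k$ and all $n\le n_k$,
$$\sum_{t\le n}\zeta_t\le(1+o(1))\frac{\eta_k}2\sum_{t\le n}\xi_t^2v_t+\frac{\rho\log k}{\eta_k}.$$

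We have $\log k\sim\log\log V_{n_k}\sim\lambda_{n_k}^2V_{n_k}/2$. For $n_{k-1}<n\le n_k$, we also have $\lambda_{n_k}\le\lambda_n$ and $V_{n_k}\le\rho V_n$. This proves (3) with $\lambda_nV_n/(2\kappa)$ multiplied by $\rho^2$. Let $\rho\downarrow1$ along a sequence.

For (4), take $\rho=2$. Up to time $n_k$, the differences $v_t\zeta_t$ are bounded by $2\bar v_{n_k}^2$ and have total conditional variance at most $4\bar v_{n_k}^2V_{n_k}$. For $0<\delta\le1$, Freedman's inequality gives
$$\Pr\Big(\max_{n\le n_k}\Big|\sum_{t\le n}v_t\zeta_t\Big|\ge\delta V_{n_k}\Big)\le2\exp\Big(-\frac{\delta^2V_{n_k}}{10\,\bar v_{n_k}^2}\Big).$$
By (2), this is summable in $k$ for every $\delta$. Borel–Cantelli gives (4). ∎

### A.4 Proof of Lemma 4.4

For (a), let $H_b(z)=\max_{|x|\le1}(xz-bx^2/2)$. This function vanishes at zero, is nonincreasing in $b$, and is at least $|z|-b/2$. Its derivative $\operatorname{clip}(z/b)$ is $1/b$-Lipschitz. Therefore, with $b_0=b_1$,
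$$H_{b_t}(z_t)\le H_{b_{t-1}}(z_{t-1})+x_tg_t+\frac{g_t^2}{2b_t}.$$
Summing proves (a).

For (b), let $H_b(z)=b\log\big(\frac1N\sum_ie^{z_i/b}\big)$. It vanishes at zero, is nonincreasing in $b$, and is at least $\max_iz_i-b\log N$. Hoeffding's lemma gives the same recursion with increment $\langle w_t,g_t\rangle+\|g_t\|_\infty^2/(2b_t)$. ∎

### A.5 Proof of Lemma 4.5

Write $r=\tau+16$ and
$$\chi:=\frac{rs'}s=\frac12-\frac1{2\log r\log\log r}\in(0.3,\,0.5).$$
Then $s'>0$, and
$$\frac{r^2s''}s=\chi^2-\chi+r\chi'\le-0.21+(\log r)^{-2}<0.$$

Define $x(\tau)=x_t$ on $(V_{t-1},V_t]$. Let $X(\tau)=\int_0^\tau x$ and $Y=X/s$, so that $Y(0)=0$ and $Y(V_t)=Y_t$. Since $|X(\tau)|\le\tau$ and $\tau s'\le s$, we have $|Y'|\le2/s$. This proves the bound on $|Y_t-Y_{t-1}|$.

Write $V=V_n$. Substituting $x=sY'+s'Y$ and integrating by parts over $[0,V]$ gives
$$\int xY'=\int s\,Y'^2+\tfrac12s'(V)Y(V)^2-\tfrac12\int s''Y^2,$$
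$$\int x^2=\int s^2Y'^2+s(V)s'(V)Y(V)^2-\int s\,s''Y^2.$$
The boundary terms cancel in the combination
$$2s(V)\int xY'-\int x^2=\int s\,\big(2s(V)-s\big)Y'^2+\int(-s'')\big(s(V)-s\big)Y^2.$$
The right side is nonnegative because $s$ is increasing and concave. Finally, $\int xY'=\sum_{t\le n}x_t(Y_t-Y_{t-1})$ and $\int x^2=\sum_{t\le n}x_t^2v_t$. ∎

### A.6 Proof of Theorem 4.8

In both lower bounds, we regard the forecaster as a deterministic function of a random seed and the labels it has seen. We draw the outcome sequence independently of the seed. By Fubini's theorem, an almost-sure statement for this random sequence holds almost surely for some fixed sequence.

**Two nearby distributions.** For each action, choose an outcome at which it is not optimal, and restrict $\mathcal Y$ to these finitely many outcomes. For a distribution $P$ on them, let $\ell(i,P)$ be the expected loss, and let $\Phi(P)=\min_i\ell(i,P)$.

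The function $\Phi$ is concave and piecewise affine. It is not affine, since otherwise an action optimal at an interior point would be optimal everywhere. Hence there is a segment $P_a=P_0+aH$ in the relative interior of the simplex along which the slope of $\Phi$ drops by some $\gamma>0$ at $a=0$. There is then a constant $C$ such that, for all small $a>0$, all $y$ and all $i$,
$$\Big|\log\frac{P_a(y)}{P_{-a}(y)}\Big|\le Ca,\tag{8}$$
$$\sum_{\sigma=\pm1}\big[\ell(i,P_{\sigma a})-\Phi(P_{\sigma a})\big]\ge2\Phi(P_0)-\Phi(P_a)-\Phi(P_{-a})\ge\gamma a.\tag{9}$$

**Part (a).** Sufficiency is (CLS2). For necessity, suppose that $\mu(n)\le A\log n\log\log n$ for infinitely many $n$. Put $L=\lceil8/(\gamma a)\rceil$, and fix $a$ so small that $\gamma a\le1$ and $CaA\log L\le\frac12$.

Epoch $k\ge0$ is $(L^k,L^{k+1}]$. Draw independent uniform signs $\sigma_k$, and draw the outcomes of epoch $k$ independently from $P_{\sigma_ka}$. The first outcome is arbitrary.

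Let $\hat\sigma_k$ maximize $\sum_t[\ell(I_t,P_{\sigma a})-\Phi(P_{\sigma a})]$ over $\sigma$, where the sum runs over epoch $k$ and ties go to $+1$. Call the epoch a *hit* if $\sigma_k=\hat\sigma_k$. Let $T_k$ be the number of queries in the epoch.

Let $\mathcal G_k$ be generated by the seed, the earlier signs and outcomes, and the labels observed in epoch $k$. Both $\hat\sigma_k$ and $T_k$ are $\mathcal G_k$-measurable, and the hit event belongs to $\mathcal G_{k+1}$. Bayes' rule and (8) give
$$\Pr(\text{epoch }k\text{ is a hit}\mid\mathcal G_k)\ge\tfrac12e^{-CaT_k}.$$

For each of the infinitely many $n$ above, let $K=\lfloor\log_Ln\rfloor$. On every path, feasibility gives $\sum_{k<K}T_k\le(1+o(1))AK\log L\log K$. By Jensen's inequality,
$$\sum_{k<K}e^{-CaT_k}\ge K\exp\Big(-\frac{Ca}K\sum_{k<K}T_k\Big)\ge K^{1/2-o(1)}.\tag{10}$$
By Lévy's lemma, there are infinitely many hits.

Consider a hit, its final round $n=L^{k+1}$, and an action optimal for $P_{\sigma_ka}$. Replacing realized losses by their conditional means changes the regret against each action by $o(n)$ almost surely. The earlier rounds contribute at least $-n/L$. By (9),
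$$R_n\ge\frac{\gamma a}2\Big(n-\frac nL\Big)-\frac nL-o(n)\ge\frac5{16}\gamma an-o(n).\tag{11}$$
This proves (a) with $\Delta=\gamma a/4$.

**Part (b).** Suppose that $\mu(n)\le A\log n$ infinitely often, and use the same construction. The bound (10) improves to $Ke^{-1/2-o(1)}$. Hence infinitely many epochs are hits with probability at least $1/5$. By (11), convergence in probability fails against this randomized environment.

Conversely, suppose that $\mu(n)/\log n\to\infty$. Then
$$r_k:=\min\Big\{2^k,\ \inf_{j\ge k}\big\lfloor\mu(2^j)/(j+1)\big\rfloor\Big\}$$
is nondecreasing and tends to infinity. On $[2^k,2^{k+1})$, run (CLS1) with $m=r_k$ and $\delta=1/r_k$, refusing any queries beyond $r_k$. Play arbitrarily, without queries, while $r_k<2$.

This is feasible because $(k+1)r_k\le\mu(2^k)$. The expected positive part of the maximal regret within epoch $k$ is $o(2^k)$. Regret is subadditive over epochs, so $\mathbb E\max\{R_n,0\}=o(n)$. ∎

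### A.7 Proof of Theorem 4.9

It suffices to prove the bound $1-6\varepsilon$ for $0<\varepsilon<1/6$. If $\hat y_t$ is the predicted sign, then
$$2R_n=\max_{\sigma=\pm1}\sum_{t\le n}(\sigma-\hat y_t)y_t.$$

Put $\eta=\varepsilon/8$. Choose a small $h>0$, then an integer $K$, and then an integer $J>K$, so that
$$e^{-Kh/2}\le\varepsilon,\qquad\frac h{1-e^{-h}}\cdot\frac J{J-K}\le(1+\varepsilon)(1-2\eta).\tag{12}$$
This is possible because $(1+\varepsilon)(1-2\eta)>1$.

Let $n_j$ be the last $n\ge0$ with $W_n\le e^{jh}$. By (1), $W_{n_j}\sim e^{jh}$. Block $k$ consists of the rounds $(n_{kJ},n_{(k+1)J}]$. Its *checkpoints* are the indices in $\mathcal J_k=\{kJ+K+1,\dots,(k+1)J\}$. For $j\in\mathcal J_k$, define
$$\mathcal T_j=(n_{kJ},n_j],\qquad U_j=e^{-jh}\sum_{t\in\mathcal T_j}\frac{Z_t}{q_t^2}.$$
Call block $k$ *lean* if $U_j\le1+\varepsilon$ for some $j\in\mathcal J_k$.

**Step 1: a positive fraction of blocks are lean.** Charge the price $1/m_t$ for a query in round $t$. These prices are asymptotic to a nonincreasing sequence, and $\limsup Q_n/M_n\le1$. By Lemma 4.2, on every path,
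$$\sum_{t\le n}\frac{Z_t}{m_t}\le(1+o(1))\sum_{t\le n}\frac1{q_tW_t}=(1+o(1))\log W_n.$$
Since $t\le n_j$ means $e^{jh}\ge W_t$, we have $\sum_{j:\,n_j\ge t}e^{-jh}\le1/((1-e^{-h})W_t)$. Consequently, as $k_0\to\infty$,
$$\sum_{k<k_0}\sum_{j\in\mathcal J_k}U_j\le(1+o(1))\frac{k_0Jh}{1-e^{-h}}.$$
A block that is not lean contributes more than $(J-K)(1+\varepsilon)$ to this sum. By (12), the lean blocks have lower density at least $2\eta$ on every path.

**Step 2: the outcome sequence.** For $j\in\mathcal J_k$ and $k\ge2$, put
$$a_j=(1-\varepsilon)\sqrt{2e^{-jh}\log k}.$$
Since $\log k\sim\log\log n_j$, Assumption 1 gives $\max_{t\in\mathcal T_j}a_j/q_t\to0$.

Assign independent types to all sufficiently late blocks. A block is *null* with probability $1-\eta$. Otherwise its type $(j,\sigma)$ is uniform on $\mathcal J_k\times\{\pm1\}$.

Given the types, the outcomes are independent with means $\theta_t$. In a block of type $(j,\sigma)$, set $\theta_t=\sigma a_j/q_t$ for $t\in\mathcal T_j$. Set $\theta_t=0$ in all other rounds.

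Let $\hat\sigma_j$ be the sign satisfying $\hat\sigma_j\sum_{t\in\mathcal T_j}\hat y_t/q_t\le0$, with ties going to $+1$. Call block $k$ a *hit* if its type is $(j,\hat\sigma_j)$ for some $j$.

**Step 3: infinitely many hits.** Let $\mathcal G_k$ be generated by the seed and by all types and outcomes before block $k$. Let $\mathbb P_k^0$ be the law of the labels observed in block $k$, given $\mathcal G_k$ and given that the block is null. Relative to this law, type $(j,\sigma)$ has likelihood ratio
$$\Lambda_{j,\sigma}=\prod_{t\in\mathcal T_j}\Big(1+\frac{\sigma a_jZ_ty_t}{q_t}\Big).$$
Put $S_j=a_j\sum_{t\in\mathcal T_j}Z_ty_t/q_t$. Expanding the logarithm gives
$$\log\Lambda_{j,\sigma}\ge-|S_j|-(1+o(1))(1-\varepsilon)^2U_j\log k,\tag{13}$$
where the $o(1)$ term is deterministic and tends to zero with $k$.

Under $\mathbb P_k^0$, the sum $S_j$ is a martingale. Stop it just before the running value of $U_j$ would exceed $1+\varepsilon$. This is permitted because $Z_t$ is chosen before $y_t$ is seen. The stopped sum has second moment at most $2\log k$, so Chebyshev's inequality gives
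$$\mathbb P_k^0\big(U_j\le1+\varepsilon,\ |S_j|>(\log k)^{3/4}\big)\le\frac2{\sqrt{\log k}}.$$

We have $(1-\varepsilon)^2(1+\varepsilon)\le1-\varepsilon$. Take $k$ large and discard an event of $\mathbb P_k^0$-probability at most $2J/\sqrt{\log k}$. By (13), a lean block then has a checkpoint $j$ with $\Lambda_{j,\sigma}\ge k^{-1+\varepsilon/2}$ for both signs. Hence
$$\Pr(\text{hit}\mid\mathcal G_k)=\frac\eta{2(J-K)}\sum_{j\in\mathcal J_k}\mathbb E_k^0\big[\Lambda_{j,\hat\sigma_j}\big]\ge\frac\eta{2J}\,k^{-1+\varepsilon/2}\Big(\mathbb P_k^0(\text{lean})-\frac{2J}{\sqrt{\log k}}\Big)^+.$$

The block is null with probability $1-\eta$, so $\Pr(\text{lean}\mid\mathcal G_k)\le\mathbb P_k^0(\text{lean})+\eta$. Step 1 and the strong law for bounded martingale differences now give
$$\liminf_{k_0\to\infty}\frac1{k_0}\sum_{k<k_0}\mathbb P_k^0(\text{lean})\ge\eta\qquad\text{almost surely}.$$
Thus the conditional hit probabilities of the first $k_0$ blocks sum to $\Omega(k_0^{\varepsilon/2})$. By Lévy's lemma, there are infinitely many hits.

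**Step 4: regret at a hit.** Suppose that block $k$ is a hit of type $(j,\sigma)$. Put $n=n_j$ and $\Gamma=\sqrt{2e^{jh}\log k}$, so that $\Gamma\sim2\psi_n$. By the choice of $\hat\sigma_j$ and (12),
$$\sum_{t\in\mathcal T_j}(\sigma-\hat y_t)\theta_t=a_j\sum_{t\in\mathcal T_j}\frac{1-\sigma\hat y_t}{q_t}\ge a_j(W_n-W_{n_{kJ}})\ge(1-2\varepsilon-o(1))\Gamma.$$

In an earlier block $i<k$, the sum of $|\theta_t|$ is at most $\sqrt{2e^{(i+1)Jh}\log k}$. Summing this geometric series and using (12) gives $\sum_{t\le n_{kJ}}|\theta_t|\le2\varepsilon\Gamma$. The earlier rounds therefore contribute at least $-4\varepsilon\Gamma$.

For each fixed sign $\sigma$, the sum $\sum_{t\le n}(\sigma-\hat y_t)(y_t-\theta_t)$ is a martingale with bounded increments, given the seed and the types. It is therefore $O(\sqrt{n\log\log n})=o(\psi_n)$ almost surely.

Combining these bounds, $2R_n\ge(1-6\varepsilon-o(1))\,2\psi_n$ along the hits. Fubini's theorem supplies the fixed outcome sequence. ∎
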